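# The Duration of the Bandit Phase in Large Dirichlet MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory suggests that, at the start of learning, a large Markov decision process (MDP) with a Dirichlet prior behaves as a set of independent bandit problems. We determine how long this lasts for a Bayes-optimal agent. The MDP has $N$ states, a fixed number $A\ge2$ of actions, bounded i.i.d. mean-rewards, and independent symmetric Dirichlet transitions of total concentration $\theta$. It is drawn from the prior and explored along one trajectory of length $T$. If $\theta\ge\log^4N$, the optimal reward per step agrees asymptotically with that of the bandits, uniformly in $T$. If $\theta\le\log^{-9}N$, which includes deterministic MDPs, there is a phase transition at $\max(N^{16/25},N\theta)$, which we locate up to logarithmic factors. Below it, every agent asymptotically earns the prior mean reward. Above it, for $T=o(N)$, the optimal reward per step converges to the speed of a branching random walk, which is more than the bandits could earn with all their means known. The exponent $16/25$ comes from matching bounds on how quickly a walker can close a short cycle in a random directed graph.

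## 1 Introduction

An agent in an unknown MDP chooses actions for what they pay, what they reveal, and where they lead. The Bayes-optimal policy weighs all three [Duff 2002], and is rarely available in explicit form. When the third consideration is absent, the problem separates into multi-armed bandits, which are far better understood.

Stamatescu [2022] studied the Bellman equation with Dirichlet transitions as a disordered system, in the limit of many states. His mean field theory predicts that under a flat prior the agent initially faces one independent bandit problem per state, and gains nothing by planning. He expects this to fail during learning when transitions are sparse, and reports that the theory already changes when the Dirichlet parameters are lowered to $1/N$. This raises a quantitative question: for a given prior, how long does reinforcement learning remain a bandit problem, and what replaces it?

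We answer this for the symmetric Dirichlet family, outside a polylogarithmic window of concentrations around $\theta=1$. For $\theta=N^{-a}$ and $T=N^\gamma$, put $\gamma_c=\max(16/25,\,1-a)$. The results are as follows.

| Prior | Horizon | Limiting optimal reward per step | Bandit value correct? |
|---|---|---|---|
| $a<0$ | any | that of $N$ independent bandits | yes |
| $a\ge0$ | $\gamma<\gamma_c$ | the prior mean $\mu$ | yes |
| $a>0$ | $\gamma_c<\gamma<1$ | the branching random walk speed $\mu_*$ | no |
| $a>0$ | $\gamma\ge1$ | at least $\mu_*$ | no |

For two actions and mean-rewards uniform on $[0,1]$, the reward jumps from $0.5$ to about $0.815$. The bandits could earn only $2/3$ with perfect knowledge. In a deterministic MDP the jump takes place when the agent has seen only about $N^{0.64}$ states.

### 1.1 Outline

Section 2 gives the model and the theorems. Section 3 explains the exponent through an analogy with collision search, and Section 4 collects the tools. Section 5 proves that no agent gains before the threshold, Section 6 finds the value after it, and Section 7 treats dense priors. Section 8 discusses the results and their limits.

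## 2 Bayesian reinforcement learning

The states are $1,\dots,N$ and the actions are $1,\dots,A$, with $A\ge2$ fixed. A state-action pair $e=(s,a)$ has a transition row $P_e$ and a mean-reward $\rho_e$.

**Assumption 1.** (Symmetric Dirichlet) The rows are independent with law $\mathrm{Dirichlet}(\theta/N,\dots,\theta/N)$, where $\theta$ may depend on $N$. We include $\theta=0$, where each row is a point mass at a uniform state, and $\theta=\infty$, where each row is uniform.

**Assumption 2.** (Bounded rewards) The $\rho_e$ are i.i.d. copies of a non-constant variable $\rho\in[0,1]$, independent of the rows. Each use of $e$ pays a conditionally independent reward in $[0,1]$ with mean $\rho_e$, whose law depends only on $\rho_e$. The reward model does not depend on $N$.

**Assumption 3.** (One trajectory) The MDP is drawn from this prior. The agent knows the prior, starts at a fixed state $s_1$, and acts for $T$ steps without resets.

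The flat prior is the case $\theta=N$. The Bayes-optimal reward per step is
$$v_N(T,\theta)=\sup_{\text{agents}}\frac1T\,\mathbb E\sum_{t=1}^Tr_t .$$
When $\theta=\infty$ the states arrive i.i.d., and the problem consists of $N$ independent bandits. We write $b_N(T)=v_N(T,\infty)$ for their value. With $\rho_1,\dots,\rho_A$ independent copies of $\rho$, define
$$\mu=\mathbb E\rho,\qquad \mu_{\max}=\mathbb E\max_{a}\rho_a,\qquad \mu_*=\inf_{\lambda>0}\frac1\lambda\log\big(A\,\mathbb E\,\mathrm e^{\lambda\rho}\big).$$
Then $\mu<\mu_{\max}<\mu_*$ (see Section 4.3). Clearly $b_N(T)\le\mu_{\max}$. Also $b_N(T)\to\mu$ when $T=o(N)$, since almost every state that arrives is new. Finally, let
$$T_c=\max\{N^{16/25},\ N\min(\theta,1)\}.$$
All limits are taken as $N\to\infty$.

**Theorem 2.1** (Before the threshold). *For any $\theta\in[0,\infty]$ and $T\le T_c/\log^4N$, the expected reward per step is $\mu+o(1)$, uniformly over agents.*

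**Theorem 2.2** (After the threshold). *Let $\theta\le\log^{-9}N$ and $T_c\log^7N\le T\le N^K$, with $K$ fixed. Then $\liminf v_N(T,\theta)\ge\mu_*$. If also $T=o(N)$, then $v_N(T,\theta)\to\mu_*$.*

**Theorem 2.3** (Dense priors). *If $\theta\ge\log^4N$, then $\sup_T|v_N(T,\theta)-b_N(T)|\to0$. The value is attained up to $o(1)$ by an agent whose choice in a state depends only on the time and on the actions and rewards seen in that state.*

### 2.1 Related work in reinforcement learning

Regret bounds are known for optimistic agents [Jaksch et al. 2010], for deterministic MDPs [Ortner 2010], and for posterior sampling in episodic problems [Osband and Van Roy 2017; Goo and Hong 2026]. Their gap-free forms grow at least as fast as $\sqrt{NT}$, so they give no information when $T=o(N)$. The accompanying lower bounds concern specially constructed instances. We know of no earlier determination of the learning threshold or the limiting Bayes-optimal value for sparse Dirichlet priors.

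The constant $\mu_*$ is familiar from search in trees with random costs [Karp and Pearl 1983; Aldous 1992; Pemantle 2009]. There the searcher may return to any explored vertex for free, whereas here the cost of returning determines the threshold. Optimal mean cycles in a fully observed random network were studied by Mathieu and Wilson [2013].

## 3 An analogy between reinforcement learning and collision search

This section is heuristic and is not used in the proofs.

A random deterministic MDP resembles an iterated hash function, with actions as message blocks. In $T$ steps of exploration the agent collides with its own past about $M=T^2/N$ times, and only then can it reconsider a decision. A cycle of length $\ell$ assembled from $M$ random pieces beats the mean by about $\sqrt{M\ell}$ in total. A constant gain per step therefore requires a cycle of length at most of order $M$.

About $M^2$ exploratory steps lie within distance $M$ of a reconsidered decision. To close the cycle, one of them must land in the *basin*, the set of states known to lead back within order $M$ steps. If the basin were a single path, this would require $M^3\approx N$, or $T\approx N^{2/3}$.

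The agent can do better by enlarging the basin in two ways.

- It can join two basins by making their forward paths collide. This can be done about $k=M^4/N$ times.
- It can attach a path of length $M$ to a basin by steering into the rest of the explored graph. About $MdT/N$ attachments can be made within distance $d$ of the previous one, and $k$ paths of length $M$ have room for $kM/d$ more widely spaced ones.

Balancing these last two counts gives $w=\sqrt{kM^2T/N}$ attachments, and a basin of size $wM$. The condition $wM\cdot M^2\approx N$ then reads $T^{25}\approx N^{16}$.

The pairwise joining of basins is the diamond structure of Kelsey and Kohno [2006]. Bounding the chance of closing a cycle by the size of an ancestor set is a method used in property testing [Chen et al. 2020; Yoshida 2026], for different random graphs and with unrestricted queries.

## 4 A toolkit from probability

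We write $n=N^{1/25}$, and "w.h.p." for "with probability tending to one". Parameters that must be integers are rounded, which affects none of the estimates.

### 4.1 The urn and the explored graph

After averaging over the prior, transitions follow the urn of Blackwell and MacQueen [1973]. The first use of a pair is a *draw*: it creates an edge to a uniform state, called its *head*. A pair already used $m\ge1$ times makes a new draw with probability $\theta/(\theta+m)$. Otherwise it makes a *copy*, following the edge taken at a uniformly chosen earlier use. We may assume the agent sees which case occurs and which edge is followed, since it can sample this from its conditional law given the observations.

The visited states and the edges form the *explored graph*. Let $U_0=s_1$, and let $U_1,\dots,U_T$ be i.i.d. uniform states, with $U_i$ the head of draw $i$ if that draw is made. A draw is a *collision* if its head was already visited, and a *restart* if the previous draw was a collision. A draw $i$ that is not a restart has source $U_{i-1}$, which has just been visited for the first time.

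Each visited state other than $s_1$ has a *parent edge*, by which it was first reached. Let $\mathrm{Anc}_j(x)$ consist of $x$ and its first $j$ ancestors along parent edges. This set is fixed once $x$ is visited. Let $\mathrm{In}_j(x)$ be the set of states with a path to $x$ of length at most $j$ in the explored graph. This set can only grow. A draw from $x$ closes a cycle of length at most $j$ with conditional probability at most
$$|\mathrm{In}_j(x)|/N. \tag{4.1}$$

Let $G^*$ be the graph obtained by using every pair $N$ times. It contains the explored graph up to time $N$. The successive uses of a pair are draws independently of one another, and the expected number of edges per pair is at most $1+\eta$, where $\eta=\theta(1+\log N)$.

### 4.2 The weight of the first edge

Whether a use of $e$ follows its *first edge* is governed by a two-colour Pólya urn. Hence there are i.i.d. weights $W_e\sim\mathrm{Beta}(1,\theta)$, independent of heads and rewards, given which each later use of $e$ follows the first edge independently with probability $W_e$. For $\theta=0$ we have $W_e=1$. With $\sigma=1-1/\log N$,
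$$\mathbb E(1-W_e^m)\le\theta(1+\log m),\qquad \mathbb EW_e^{-\sigma}\le1+\theta\log N. \tag{4.2}$$
The first bound follows from $\mathbb EW_e^m=\prod_{j=1}^m j/(j+\theta)$. For the second,
$$\mathbb EW_e^{-\sigma}-1\le\theta\int_0^1\frac{w^{-\sigma}-1}{1-w}\,dw\le\theta\int_0^1w^{-\sigma}\,dw .$$

### 4.3 Branching random walk and concentration

Put i.i.d. copies of $\rho$ on the edges of the $A$-ary tree, and let $R_h$ be the largest sum along a path of length $h$ from the root. The theorem of Hammersley [1974], Kingman [1975] and Biggins [1976] states that $R_h/h\to\mu_*$ almost surely, and hence in mean. Since $\mathbb ER_h$ is superadditive, $\mu_*\ge\mathbb ER_2/2$. The greedy path of length two is beaten with positive probability, so $\mathbb ER_2/2>\mu_{\max}$.

We use the following form of Chernoff's bound. If the conditional probabilities of a sequence of adapted events always sum to at most $u$, then
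$$\mathbb P(\text{at least }x\text{ of them occur})\le(\mathrm eu/x)^x. \tag{4.3}$$

A Beta variable whose parameters sum to $\theta$ is sub-Gaussian with variance proxy $1/(4(\theta+1))$ [Marchal and Arbel 2017, Theorem 1]. For a function $u$ on the states with values in $[0,1]$, the mean $P_eu=\int_0^1P_e(u>t)\,dt$ is an average of such variables. Jensen's inequality gives it the same variance proxy, so
$$\mathbb P\Big(\Big|P_eu-\frac1N\sum_su(s)\Big|>x\Big)\le2\exp(-2\theta x^2). \tag{4.4}$$

## 5 Before the threshold

Theorem 2.1 follows from Propositions 5.3 and 5.4, one for each term in $T_c$. Fix any agent. All estimates are uniform in this choice.

### 5.1 Short cycles cannot be found

In this subsection and the next, $\theta$ is arbitrary and $T\le T_1$, where
$$T_1=\frac{n^{16}}{\log N},\qquad p=\frac{T_1}N,\qquad M=\frac{T_1^2}N=\frac{n^7}{\log^2N},\qquad g=n^7,\qquad d=n^6 .$$
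The number $C$ of collisions is dominated by a $\mathrm{Binomial}(T_1,p)$ variable. We halt the process if $C$ reaches $2M-1$, which w.h.p. does not happen.

Call $s_1$, the heads of collisions and the sources of restarts *junctions*. There are at most $2C+1$ of them. Any other visited state has one incoming edge and at most one outgoing edge. Cutting the explored graph at the junctions therefore splits its edges into paths, which we call *threads*. There are at most $C$ restarts, and each state has at most one outgoing edge that is not a restart. So there are at most $3C+1$ threads.

At a given time, call a state $x$ *$j$-marked* if $\mathrm{Anc}_j(x)$ contains a junction. Such a state is a junction or lies within $j$ steps of the start of its thread. Call a draw $j$-marked if it is a restart or its source is $j$-marked just before it is made. Draws other than restarts have distinct sources. Hence, over the whole process,
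$$\#\{j\text{-marked states}\}\le10Mj,\qquad\#\{j\text{-marked draws}\}\le12Mj. \tag{5.1}$$

We distinguish two kinds of collision $x\to y$ in the final graph.

- It is a *merger* if there are distinct collision heads $z_1\in\mathrm{Anc}_g(x)$ and $z_2\in\mathrm{Anc}_g(y)$, both different from $y$.
- It is *close* if $\mathrm{Anc}_d(x)\cup\mathrm{Anc}_d(y)$ contains a collision head different from $y$.

**Lemma 5.1.** *W.h.p. there are at most $n^3$ mergers and at most $n^4$ close collisions.*

*Proof.* Fix $j\in\{d,g\}$. A collision $x\to y$ has two sides. Say that the source side is marked if the draw is $j$-marked, and that the head side is marked if $y$ is $j$-marked just before the draw. By (5.1), the expected numbers of collisions with two marked sides, at least one marked side, and no marked side are respectively
$$O\big((Mj)^2/N\big),\qquad O(Mjp),\qquad O(M).$$

On an unmarked side, a collision head other than $y$ can enter the ancestor set only through a later draw. That set is already fixed and has at most $j+1$ states, so this has conditional probability $O(jp)$. For a merger with no marked side, two distinct later draws are needed, which has conditional probability $O((gp)^2)$.

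Since $p^2=M/N$, the expected number of mergers is
$$O\big((Mg)^2/N+Mgp\cdot gp+M(gp)^2\big)=O(M^2g^2/N)=o(n^3).$$
The expected number of close collisions is $O(Mdp+M\cdot dp)=o(n^4)$. Markov's inequality completes the proof. ∎

**Lemma 5.2.** *W.h.p. the explored graph has no directed cycle of length at most $g$.*

*Proof.* Since $T_1^3/N^2\to0$, w.h.p. no three of the $U_i$ coincide. Assume this and the conclusion of Lemma 5.1. We first show that in the final graph
$$|\mathrm{In}_g(x)|\le4n^{11}\quad\text{for every }x. \tag{5.2}$$

Take a shortest-path tree directed towards $x$ and spanning $\mathrm{In}_g(x)$. A *fork* is a state with two incoming tree edges. These must be its parent edge and the unique collision into it.

Suppose one of the two subtrees behind a fork $y$ contains another fork. Walk backwards from $y$ towards that fork, and stop at the first collision head after $y$. Every state passed on the way has only its parent edge coming in. So we stop at a state in the ancestor set on that side of the collision into $y$. It follows that:

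- if both subtrees behind $y$ contain forks, the collision into $y$ is a merger;
- if a fork lies at most $d$ steps behind $y$, the collision into $y$ is close.

By the first fact, at most $n^3+1$ forks have no fork behind them. The tree paths from these to $x$ cover all forks. By the second fact, each such path contains at most $g/d+1=n+1$ forks whose collision is not close. There are thus at most $(n^3+1)(n+1)+n^4\le3n^4$ forks. The tree has one more leaf than it has forks, and depth at most $g$. This proves (5.2).

Now consider the draws made while (5.2) holds in the current graph, which w.h.p. are all the draws. If a draw from $x$ is not $g$-marked, then $\mathrm{In}_g(x)=\mathrm{Anc}_g(x)$ at that time. By (4.1) and (5.1), the expected number of these draws that close a cycle of length at most $g$ is at most
$$\frac{12Mg\cdot4n^{11}+T_1(g+1)}N=O(\log^{-2}N).\qquad∎$$

### 5.2 Long cycles earn the prior mean

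**Proposition 5.3.** *If $T\le N^{16/25}/\log N$, every agent has expected reward per step $\mu+o(1)$.*

*Proof.* A step from a newly visited state has expected reward $\mu$. If $T<g$, then w.h.p. there is no collision and every step is of this kind. So let $T\ge g$.

Put $X_i=\rho_e-\mu$ if draw $i$ is the first use of its pair $e$, and $X_i=0$ otherwise. These are martingale differences, each in an interval of length one. By the Azuma–Hoeffding inequality, w.h.p.
$$\Big|\sum_{i\in I}X_i\Big|\le\sqrt{2|I|\log N}\quad\text{for every interval }I\subseteq[1,T].$$

The edges of a thread after the first are consecutive draws, and each is the first use of its pair. A piece of a thread with $\ell$ edges therefore has $|\sum(\rho_e-\mu)|\le2\sqrt{\ell\log N}$. A simple path or cycle with $\ell$ edges consists of at most $3C+2\le6M$ such pieces. By Cauchy–Schwarz it satisfies
$$\Big|\sum(\rho_e-\mu)\Big|\le5\sqrt{M\ell\log N}=5\sqrt{g\ell/\log N}.$$

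Loop erasure splits the trajectory into simple cycles and one simple path. By Lemma 5.2 each cycle has $\ell>g$, so it contributes at most $5\ell/\sqrt{\log N}$. The path contributes at most $5T/\sqrt{\log N}$. The total is w.h.p. $o(T)$, and rewards are bounded. ∎

### 5.3 Random transitions prevent returns

**Proposition 5.4.** *Let $\vartheta=\min(\theta,1)>0$. If $T\le N\vartheta/\log^4N$, every agent has expected reward per step $\mu+o(1)$.*

*Proof.* We show that almost every step starts from a new state. Let $k=\lceil\log N\rceil$ and $\Lambda=\lceil2k\log N/\vartheta\rceil$, so that
$$k\Lambda T/N=O(1/\log N).$$
Halt the process after $\Lambda$ consecutive copies, or when some state receives its $(k+1)$th visit. Until then each step is a draw with probability at least $\theta/(\theta+k-1)\ge\vartheta/k$. The first kind of halt therefore has probability at most $TN^{-2}$.

An *excursion* runs from the head of a collision to the source of the next draw, or to the end of the process. It has at most $\Lambda$ edges. Every visit to a state other than the first lies on an excursion.

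*Clusters.* The following construction depends only on $U_0,\dots,U_T$, and not on the agent. The *indices* of a state $x$ are the $i$ with $U_i=x$. A state is *repeated* if it has at least two indices. Join two repeated states if they have indices at distance at most $2\Lambda$, and call the components *clusters*. The *size* of a cluster is its number of indices minus its number of states.

A cluster of size at least $k$ gives a list of $k$ equalities $U_i=U_j$ that form a forest on the indices, in which each equality after the first has an index within $2\Lambda$ of an earlier one. Each such list holds with probability $N^{-k}$. The probability that one holds is at most
$$\frac{(T+1)^2}N\Big(\frac{2k(4\Lambda+1)(T+1)}N\Big)^{k-1}=o(1).$$
So w.h.p. every cluster has size at most $k-1$, and hence at most $2k$ indices.

*Short paths stay near one cluster.* For a cluster $\mathcal K$, let $h_{\mathcal K}(x)$ be the least distance from an index of $x$ to an index of $\mathcal K$. If $h_{\mathcal K}(x)\le\Lambda$ and $x$ is repeated, then $x\in\mathcal K$. If $x$ has a single index, that index cannot be within $\Lambda$ of two clusters. So each state has $h_{\mathcal K}(x)\le\Lambda$ for at most one $\mathcal K$. We claim that every explored edge $x\to x'$ satisfies
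$$h_{\mathcal K}(x)\le\Lambda\quad\Longrightarrow\quad h_{\mathcal K}(x')\le h_{\mathcal K}(x)+1. \tag{5.3}$$

We use induction on the number $i$ of the draw that created the edge, so that $x'=U_i$. If it is not a restart, then $x=U_{i-1}$. Either $i-1$ is the only index of $x$ or $x\in\mathcal K$, and (5.3) follows in both cases. If it is a restart, then $U_{i-1}$ lies in a cluster $\mathcal K'$, and an excursion leads from it to $x$ along at most $\Lambda$ earlier edges. By induction $h_{\mathcal K'}(x)\le\Lambda$. Hence $\mathcal K'=\mathcal K$ and $h_{\mathcal K}(x')\le1$.

By (5.3), all collision heads in $\mathrm{In}_\Lambda(x)$ belong to a single cluster $\mathcal K$. In particular, at most $k-1$ excursions pass through $x$.

*No short cycles.* A path uses only parent edges before it first enters a collision head. So each state of $\mathrm{In}_\Lambda(x)$ lies in $\mathrm{Anc}_\Lambda(x)$, or in $\mathrm{Anc}_\Lambda(z)$ for the source $z$ of one of the at most $2k$ edges into $\mathcal K$. Thus w.h.p. $|\mathrm{In}_\Lambda(x)|\le(2k+1)(\Lambda+1)$ for all $x$. Summing (4.1) over the draws made while this bound holds shows that w.h.p. there is no cycle of length at most $\Lambda$.

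Then no excursion visits a state twice, so every state has at most $k$ visits and the process never halts. The number of steps from previously visited states is at most $(\Lambda+1)C$, where $C$ is the number of collisions. Since $\mathbb EC\le T^2/N$, the expected fraction of such steps tends to zero. ∎

## 6 After the threshold

Assume $\theta\le\log^{-9}N$, and set
$$L=\min\Big\{\frac{n^9}{\log N},\ \frac1{\theta\log^3N}\Big\}.$$
Then $L\ge\log^6N$ and $N/L\le T_c\log^3N$.

The agent begins by taking action 1 for $L$ steps. W.h.p. this *initial path* has no collision. Call its last state $o$. The agent then builds a way of returning to $o$, uses it to simulate resets, and uses the resets to construct a rewarding cycle. It gives up if any stage fails, and we show that each failure has probability $o(1)$.

### 6.1 Forcing a draw

**Lemma 6.1.** *There is a constant $c>0$ such that w.h.p., at every time up to $cN$, the agent can force a draw within $4\log N$ steps.*

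*Proof.* A set of $m$ states spans at most $2Am^2/N$ edges of $G^*$ in expectation. By (4.3), the probability that some set of $m\le cN$ states spans more than $3m/2$ edges is at most
$$\sum_{1\le m\le cN}(\mathrm eN/m)^m(4Am/N)^{3m/2},$$
which is $o(1)$ for small $c$. Assume there is no such set.

Call a state *full* if all its actions have been used. Let $S_0$ be the set of full states. Let $S_{i+1}$ consist of the states in $S_i$ at which every action has an explored edge into $S_i$. Then $2|S_{i+1}|\le\frac32|S_i|$, so $S_i$ is empty for $i>3.5\log N$.

At a state of $S_i\setminus S_{i+1}$, choose an action with no explored edge into $S_i$. The step either is a draw or leaves $S_i$. Outside $S_0$, choose an unused action. ∎

### 6.2 Simulating resets

**Lemma 6.2.** *W.h.p., after $O((N/L)\log^2N)$ steps of preparation, the agent has a procedure for returning to $o$ from any state. As long as Lemma 6.1 applies, its expected duration given the past and the weights is $O(L\log N)$.*

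*Proof.* We build sets $B_j$ of $2^{j-1}L$ states, each state having a *route* to $o$ along first edges. Let $B_0$ be the last $L/2$ states of the initial path.

Given $B_j$, a *probe* forces a draw, with head $y_0$, and then takes unused actions, visiting $y_1,\dots,y_{2L-1}$. It is aborted if it must leave a full state. It stops at the first $i\ge L$ with $y_i\in B_j$, and it then *succeeds* if at least $L/2$ of $y_0,\dots,y_{L-1}$ were new. In that case we put $L/2$ of these new states into $B_{j+1}$. Their routes follow the probe and then the route of $y_i$.

The set $B_{j+1}$ is complete after $2^{j+1}$ successes. We stop at the first set $B=B_j$ with $|B|>N/(2L)$. There are $O(\log N)$ levels, so all routes have length $O(L\log N)$.

*Cost.* Between probes, give up if there have been $(N/L^2)\log^2N$ probes or $(N/L^2)\log^5N$ collisions. The preparation then takes at most $3(N/L)\log^2N$ steps. The expected number of collisions is at most $9(N/L^2)\log^4N$, so w.h.p. the second cap is not reached.

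A full state has been revisited, through a collision or a copy, and copies occur only while a draw is being forced. During a probe there are therefore at most $2(N/L^2)\log^5N+3L$ full states. The probe is aborted with probability at most
$$4\log^5N/L+6L^2/N=o(1).$$
The visited states form a vanishing fraction of all states, so the condition on new states fails with probability $o(1)$. Since $L|B_j|/N\le1/2$, the probe succeeds with probability at least $L|B_j|/(3N)$. Each level thus takes at most $12N/L^2$ probes in expectation, and w.h.p. the first cap is not reached either.

*Reliability.* Let $\phi_j$ be the average over $x\in B_j$ of $\sum(1-W_e)$, summed along the route of $x$. Put $\phi_j=0$ if $B_j$ is not completed. When a probe ends, its pairs after $y_0$ have been used only once, so their weights are independent of the history. Given all weights and the earlier history, the endpoint of a successful probe is uniform in $B_j$. By (4.2),
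$$\mathbb E\phi_0\le L\theta,\qquad\mathbb E\phi_{j+1}\le\mathbb E\phi_j+2L\theta .$$
Since $L\theta\log N\to0$, the last level w.h.p. has $\phi_j\le1/2$.

*Returning.* Force draws until one lands in $B$, which takes $O(L\log N)$ steps in expectation. Then follow the route of the landing state, and start again on any deviation. The landing state is uniform in $B$, so each try succeeds with probability at least $1/2$. ∎

A *planner* is an algorithm that operates with resets in the deterministic MDP formed by the first edges. It starts knowing only the initial path. Each of its *episodes* is an adaptively chosen walk from $o$ that repeats no pair, along which it observes rewards. Its run depends only on the first edges and the rewards, and so is independent of the weights.

**Lemma 6.3.** *If a planner uses at most $Q\le N$ episodes of length $O(L\log N)$, the agent can reproduce its run in a number of steps that is, in probability,*
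$$O\big((N/L)\log^2N+QL\log N\big),$$
*provided this quantity is $o(N)$.*

*Proof.* For each episode, the agent returns to $o$ and attempts the episode, starting again if a step fails to follow its first edge. Only the successful attempt is shown to the planner. Success is independent of the reward noise, so the planner's run has the correct law and remains independent of the weights.

Let $G_q$ be the number of attempts at episode $q$, and let $\Pi_q$ be the product of the weights of its pairs. Given the weights and the planner's run, each attempt succeeds with probability at least $\Pi_q$. By Jensen's inequality and (4.2),
$$\mathbb EG_q^\sigma\le\mathbb E\,\Pi_q^{-\sigma}\le(1+\theta\log N)^{O(L\log N)}\le2 .$$
Hence $\mathbb E(\sum_qG_q)^\sigma\le2Q$. As $Q^{1/\sigma}=O(Q)$, the total number of attempts is $O(Q)$ in probability. By Lemma 6.2, for any $m$ the first $m$ attempts take $O(mL\log N)$ steps in expectation. Markov's inequality completes the proof. ∎

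### 6.3 Constructing a rewarding cycle

**Lemma 6.4.** *For each $\varepsilon>0$ there is a planner with $O((N/L^2)\log^2N)$ episodes of length $O(L\log N)$ that w.h.p. finds a closed walk along which the average of $\rho_e$ is at least $\mu_*-\varepsilon$. The length of the walk and its distance from $o$ are $O(L\log N)$.*

*Proof.* In this proof, "known" and "unused" refer to the planner. It explores from a known state by going there along a shortest known path. We distinguish the *short case* $L\le N^{1/3}$ from the *long case* $L>N^{1/3}$. The counts below show that the fraction of known states never exceeds $p$, where
$$p=5\log N/L\ \text{ in the short case},\qquad p=2n^{-9}\ \text{ in the long case}.$$
Each new edge thus lands on a known state with conditional probability at most $p$.

*Brooms.* Let $x$ be a known state at which action 2 is unused. To grow a *broom* at $x$ with $m$ bristles of length $j$, first take action 2. From the state reached, explore breadth first with actions 1 and 2, discarding edges to known states, until a generation has at least $m$ states. From each of $m$ of these, repeat action 1 for $j$ steps, stopping early at any known state. These last paths are the *bristles*.

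The first edge reaches a known state with probability at most $p$. A generation of size $z$ fails to grow by a factor $3/2$ with probability at most $4^zp^{\lfloor z/2\rfloor+1}$. Summing over $z$, we see that with probability $1-O(p)$ the tree has depth $O(\log N)$ and the broom costs $O(m)$ episodes. We will grow one broom in the short case and $O(n^4)$ in the long case, so w.h.p. this holds for all of them.

*Hunts.* Let $S$ be a set of known states and let $jp\le1/2$. A bristle of length $j$ ends in $S$ with conditional probability at least $j|S|/(2N)$. To *hunt* for $S$ from $x$ is to grow a broom at $x$ with
$$m=\frac{4N\log N}{j|S|} \tag{6.1}$$
bristles. Except with probability $N^{-2}$, one of them lands in $S$. This gives a path from $x$ to $S$ of length at most $j+O(\log N)$.

We now construct a state, the *hub*, together with a *basin* of states that have short known paths to it. In the short case the hub is $o$ and the basin is the initial path, and we go directly to Step 4. The long case needs three further steps.

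*Step 1: a supply of paths.* Grow a broom at $o$ with $n^{16}/L$ bristles of length $L$. Each stops early with probability at most $Lp\le2/\log N$, so w.h.p. at least half are complete. Cut these into at least $n^9/5$ disjoint *segments* of $2n^7$ consecutive states.

*Step 2: attaching paths.* Let $k_0$ be the power of two in $(n^3/2,n^3]$. Take the last states of $k_0$ segments as hubs with empty basins, and remove these segments from the supply.

For each hub, repeat the following $n$ times. Hunt from the hub, with $j=n^6$, for the second halves of the remaining segments. Move the hub to a landing state, add the first half of that segment to its basin, and remove the segment from the supply.

Only $O(n^4)$ segments are removed, so the target always has at least $n^{16}/6$ states. By (6.1) each hunt costs $O(n^3\log N)$ episodes, for a total of $O(n^7\log N)$. The hubs now have disjoint basins of $n^8$ states, all within distance $O(n^7)$ of their hubs.

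*Step 3: joining basins.* Given $2k$ hubs, split them into $k$ hosts and $k$ guests. At each host grow a broom with $n^7/k$ bristles of length $n^7$. By (4.3), w.h.p. every such broom has at least half its bristles complete, and so has at least $n^{14}/(2k)$ states on its bristles.

Each guest in turn hunts, with $j=n^7$, for the states on the complete bristles of the unmatched hosts. A landing state matches the guest to one host and becomes a new hub. Its basin is the union of their two basins.

When $i$ hosts are unmatched, the hunt costs $O(kn^4\log N/i)$ episodes. The round therefore costs $O(n^7+kn^4\log^2N)$ episodes and adds $O(n^7)$ to the distances. Repeat until one hub remains. This takes $O(n^7\log^2N)$ episodes in total. The final basin has at least $n^{11}/2$ states, all within distance $O(n^7\log N)$ of the hub.

Every hub in Steps 2 and 3 is a bristle state at which no broom has yet been grown, so action 2 is unused there as required.

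*Step 4: a rewarding path.* Let $\ell=L\log N$ in the short case and $\ell=n^7\log^2N$ in the long case. Take action 2 at the hub. From the state reached, explore the complete $A$-ary tree of depth $h$, sample each of its $A^h$ paths $r$ times, and move to the end of the empirically best one. Repeat this $\ell/h$ times.

By Section 4.3 and the law of large numbers, we can fix constants $h$ and then $r$ so that the chosen path has expected sum of mean-rewards at least $(\mu_*-\varepsilon/4)h$. The step uses $O(\ell)$ episodes and new edges. The probability that any of these edges lands on a known state is $O(\ell^2/N)$ in the short case and $O(\ell p)$ in the long case, and both tend to zero. In the absence of this event the blocks use distinct new pairs, whose rewards are i.i.d. So w.h.p. the sum of mean-rewards along the path is at least $(\mu_*-\varepsilon/2)\ell$.

*Step 5: closing the walk.* Hunt for the basin from the end of this path. In the short case take $j=L/(10\log N)$, at a cost of $O((N/L^2)\log^2N)$ episodes. In the long case take $j=n^7$, at a cost of $O(n^7\log N)$. Follow the rewarding path, the hunt, and the known path from the basin to the hub. This closed walk has length $(1+o(1))\ell$. Since mean-rewards are nonnegative, its average is at least $\mu_*-\varepsilon$.

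It remains to check the totals. In the short case the planner knows at most $(4+o(1))(N/L)\log N$ states, and $L^3\le N$ gives the stated number of episodes. In the long case it knows at most $(1+o(1))n^{16}$ states. It uses $O(n^{16}/L+n^7\log^2N)$ episodes, which is $O(N/L^2)$ because $L\le n^9/\log N$. In both cases all known states lie within distance $O(L\log N)$ of $o$. ∎

### 6.4 The limiting value

*Proof of Theorem 2.2.* By Lemmas 6.3 and 6.4, the agent finds the closed walk and reaches it with one further episode. In probability this takes
$$O\big((N/L)\log^3N\big)=O(T_c\log^6N)$$
steps, which is both $o(N)$ and $o(T)$.

The agent then repeats the walk until time $T$. The walk is independent of the weights. By (4.2), the probability of ever deviating from it is $O(L\log N)\cdot\theta(1+\log T)=o(1)$. Hence $\liminf v_N(T,\theta)\ge\mu_*-\varepsilon$ for every $\varepsilon>0$.

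For the converse, let $T=o(N)$ and fix any agent. Since $\eta\to0$, there are constants $\lambda>0$ and $\kappa<1$ such that, for large $N$,
$$(1+\eta)A\,\mathbb E\,\mathrm e^{\lambda(\rho-\mu_*-\varepsilon)}\le\kappa .$$
Call $\sum(\rho_e-\mu_*-\varepsilon)$ the *excess* of a path. The sum of $\exp(\lambda\cdot\text{excess})$ over the simple paths of length $j$ in $G^*$ has expectation at most $N\kappa^j$. So w.h.p. every simple path has excess $O(\log N)$.

Now consider a simple cycle of the explored graph, and let $x$ be the first of its states to be visited. At that moment no pair on the cycle has been used. Given the history, the expected number of simple cycles of $G^*$ with length $j$ and nonnegative excess, passing only through $x$ and unvisited states, is at most $\kappa^j/N$. Summing over $j$ and over first visits, the agent explores a cycle of nonnegative excess with probability $O(T/N)$.

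By loop erasure, the trajectory w.h.p. has excess at most $O(\log N)=o(T)$. Hence $\limsup v_N(T,\theta)\le\mu_*+\varepsilon$. ∎

## 7 Dense priors

*Proof of Theorem 2.3.* We may assume $\theta<\infty$. Put $H=\theta^{1/3}\ge\log^{4/3}N$.

*Horizons $T\le NH/10$.* Let $D_x$ denote the actions and rewards seen at state $x$. Define $\varphi_0=0$ and
$$\psi_j(D)=\max_a\mathbb E\big[r+\varphi_{j-1}(D')\mid D,a\big],\qquad\varphi_j=\Big(1-\frac1N\Big)\varphi_{j-1}+\frac1N\psi_j,$$
where $D'$ is $D$ with the new observation added. Backward induction shows that the optimal value of the bandit model, at state $s$ with $j$ steps left, is
$$V_j=\sum_x\varphi_{j-1}(D_x)+\psi_j(D_s)-\varphi_{j-1}(D_s).$$
The optimal action depends only on $j$ and $D_s$. Since $0\le\varphi_j\le j/N$, changing $s$ changes $V_j$ by at most $1+2T/N$.

In the Dirichlet model the reward posteriors evolve in the same way. If the pair at time $t$ has been used $m_t$ times before, the law of the next state is within total variation distance $m_t/(m_t+\theta)$ of uniform. Telescoping $V_j$ along an arbitrary agent gives an upper bound on $v_N$. Telescoping along the bandit-optimal agent gives a lower bound. Together,
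$$|v_N(T,\theta)-b_N(T)|\le\Big(1+\frac{2T}N\Big)\sup_{\text{agents}}\frac1T\,\mathbb E\sum_{t=1}^T\frac{m_t}{m_t+\theta}. \tag{7.1}$$

Stop the process when some state has more than $H$ visits. A use of $e$ moves to $y$ with probability at most $1/N+m_{e,y}/\theta$, where $m_{e,y}$ counts the earlier such moves. Before stopping, each pair is used at most $H$ times and $\sum_em_{e,y}\le H$. So for each $y$ these probabilities sum to at most
$$T/N+H^2/\theta\le H/9 .$$
By (4.3), the process is stopped with probability at most $N\mathrm e^{1-H}$. The right side of (7.1) is therefore at most $(1+H/5)(H/\theta+N\mathrm e^{1-H})=o(1)$.

*Horizons $T>NH/10$.* Let $u(1),\dots,u(N)$ be i.i.d. in $[0,1]$ and independent of the transitions. By (4.4) and the law of large numbers, $\max_e|P_eu-\mathbb Eu(1)|\to0$ in probability. So for every agent, in both the Dirichlet and the bandit model,
$$\frac1T\,\mathbb E\sum_{t=1}^Tu(s_t)=\mathbb Eu(1)+o(1). \tag{7.2}$$
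Taking $u(s)=\max_a\rho_{(s,a)}$ bounds both values by $\mu_{\max}+o(1)$.

For the lower bound, let the agent at each state try each action $\lceil\sqrt H\rceil$ times, and use the empirically best action on all later visits. The trials take $o(T)$ steps. Sample the reward sequences in advance, and let $u(s)$ be the mean-reward of the action they select at $s$. Then $\mathbb Eu(1)\to\mu_{\max}$. By (7.2), this agent earns $\mu_{\max}-o(1)$ in both models. ∎

## 8 Discussion

### 8.1 Interpretations of the results

For a correctly specified dense prior, the bandit picture of Stamatescu [2022] gives the right value throughout learning. For a sparse prior, the agent passes from earning the prior mean to earning $\mu_*$ within a polylogarithmic factor of time. No polynomial range of horizons lies between the two, and both occur before independent bandits would have learned anything.

The two terms of $T_c$ have different causes. Before time $N\theta$, random transitions prevent the agent from returning to a chosen place. Before time $N^{16/25}$, it may be able to return, but it cannot close a cycle short enough for its choices to matter.

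Theorems 2.1 and 2.2 also apply to discounted rewards. The normalised return with discount $\beta$ is a mixture of per-step averages, in which horizon $T$ has weight $(1-\beta)^2T\beta^{T-1}$. Our upper bounds hold for all agents, and the agent of Section 6 does not use $T$. So both theorems hold with $1/(1-\beta)$ in place of $T$, after widening the logarithmic windows by one power.

### 8.2 Limits of the theory

The transition is located only up to logarithmic factors, which we have not optimised. For $\log^{-9}N<\theta<\log^4N$, which includes Dirichlet parameters equal to $1/N$, we prove only Theorem 2.1. For sparse priors and polynomial horizons of order $N$ or more, we prove only the lower bound $\mu_*$. Exceptional short cycles of the kind found by Mathieu and Wilson [2013] can be discovered at such horizons, and may raise the value.

### 8.3 Further technical challenges

The natural next problem is the limiting value for fixed $\theta$ and $T=tN$, where we expect bandit learning and planning to contribute at the same order. It would also be interesting to know whether a general method, such as posterior sampling, attains the threshold $T_c$. The agent of Section 6 spends most of its effort building routes that earn nothing extra and serve only to make later returns possible.

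## References

D. Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1992.

J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 1976.

D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1973.

X. Chen, T. Randolph, R. A. Servedio and T. Sun. A lower bound on cycle-finding in sparse digraphs. *SODA*, 2020.

M. O. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

J. M. Hammersley. Postulates for subadditive processes. *Annals of Probability*, 1974.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 2010.

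R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 1983.

J. Kelsey and T. Kohno. Herding hash functions and the Nostradamus attack. *EUROCRYPT*, 2006.

J. F. C. Kingman. The first birth problem for an age-dependent branching process. *Annals of Probability*, 1975.

O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 2017.

C. Mathieu and D. B. Wilson. The min mean-weight cycle in a random network. *Combinatorics, Probability and Computing*, 2013.

R. Ortner. Online regret bounds for Markov decision processes with deterministic transitions. *Theoretical Computer Science*, 2010.

I. Osband and B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? *ICML*, 2017.

R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 2009.

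G. Stamatescu. Dynamic mean field programming. arXiv:2206.05200, 2022.

Y. Yoshida. Lower bounds for testing directed acyclicity in the unidirectional bounded-degree model. arXiv:2604.13577, 2026.
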